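# A Short Proof of Mordukhovich Stationarity for Mathematical Programs with Switching Constraints under Quasi-Normality or RCPLD

Claude

*Autonomous unpublished manuscript*

**Abstract** For the mathematical program with switching constraints (MPSC) with continuously differentiable data, Li and Guo showed that MPSC quasi-normality and the MPSC relaxed constant positive linear dependence condition (RCPLD) each imply the weakest constraint qualification for Mordukhovich (M-) stationarity. We give one short, self-contained proof of both implications. It minimizes an explicit differentiable function over a ball and then selects a multiplier with the fewest nonzero entries outside a fixed index set. It needs no auxiliary variables, smooth variational description of normal vectors, enhanced Fritz John theorem or error bound. Under either hypothesis, the same proof shows that local minimizers are Bouligand stationary.

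**Keywords** Switching constraints · M-stationarity · Quasi-normality · Relaxed constant positive linear dependence

**Mathematics Subject Classification (2020)** 90C30 · 90C46

## 1 Introduction

A switching constraint requires at least one of two functions to vanish. Standard constraint qualifications tend to fail where both vanish, and this led Mehlitz (2019) to introduce stationarity concepts tailored to MPSC. Li & Guo (2019) adapted six weak constraint qualifications to this setting and proved that each of them makes local minimizers M-stationary. Their main result (Theorems 4.3 and 4.4 there) concerns the two weakest of the six. It states that, under MPSC quasi-normality or MPSC RCPLD, every vector in the polar of the tangent cone is represented by an M-multiplier. This conclusion is called MPSC MCQ.

Their proof first converts the polar vector into a smooth objective by Rockafellar & Wets (1998, Theorem 6.11). It then adds auxiliary variables, proves convergence of a penalty method over a nonconvex set, and computes with normal cones to that set. Quasi-normality is handled through an enhanced Fritz John theorem, and RCPLD through a separate analysis of varying index sets.

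Later work has placed the result in more general frameworks. Xu & Ye (2022, Theorem 3.1) treat RCPLD for disjunctive programs, again by penalization with auxiliary variables. Mehlitz (2020) obtains M-stationarity from asymptotic stationarity and asymptotic regularity. Another route goes through local error bounds, which hold under quasi-normality (Benko et al., 2019; Liang & Ye, 2020) and, by decomposition into branches, under RCPLD (Xu & Ye, 2022, Section 5.3; Xiao & Ye, 2022). Error bounds are stronger than MPSC MCQ, and we do not reprove them. For nonlinear programs, Haeser & Santos (2024) present a short penalty proof of the multiplier rule under classical assumptions, and Andreani et al. (2024) connect constant rank conditions with a relaxed form of quasi-normality.

In this paper, we prove both implications of Li and Guo together, using only compactness, Fermat's rule at an interior minimizer and linear algebra. Several of the ideas are known:

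- Branches of MPSC were used by Mehlitz (2019).
- Making a penalty function positive on a small sphere is the device of McShane (1973).
- Approximating polar vectors by penalty gradients appears, for nonlinear programs, in Andreani et al. (2016), where it is derived from the theorem of Rockafellar and Wets.
- The sign argument goes back to Hestenes (1975) and Bertsekas & Ozdaglar (2002). The Carathéodory argument is that of Andreani et al. (2012).

Even a proof assembled from these pieces on a single branch would still have to construct the smooth objective and, for RCPLD, rewrite the multipliers in a basis and fix their index sets. We remove these steps. Weighting McShane's quadratic term by the reciprocal of the radius makes his argument apply directly to a polar vector, so no objective has to be constructed. A single minimal choice then gives multipliers that have both the signs relevant to quasi-normality and the linear independence relevant to RCPLD.

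Sections 2 and 3 fix the notation and recall the stationarity concepts. Section 4 states the constraint qualifications, proves the main theorem, and derives the consequences for all six conditions.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $\operatorname{supp}\lambda:=\{i:\lambda_i\ne0\}$. For $x^*\in\Omega\subseteq\mathbb R^n$, the tangent cone $\mathcal T_\Omega(x^*)$ consists of the limits of sequences $t_k(x^k-x^*)$ with $t_k\ge0$ and $\Omega\ni x^k\to x^*$. Its polar
$$\mathcal T_\Omega(x^*)^o:=\{v:\ v^\top d\le0\ \text{ for all } d\in\mathcal T_\Omega(x^*)\}$$
is the regular normal cone. The limits of regular normals at points of $\Omega$ tending to $x^*$ form the limiting normal cone $\mathcal N_\Omega(x^*)$.

We study the problem
$$\begin{aligned}\min\ & f(x)\\ \text{s.t. }& g_i(x)\le0,\quad i=1,\dots,m,\\ & h_j(x)=0,\quad j=1,\dots,p,\\ & G_t(x)H_t(x)=0,\quad t=1,\dots,l,\end{aligned}\tag{1}$$
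with continuously differentiable functions on $\mathbb R^n$. We fix a point $x^*$ of its feasible set $\mathcal X$.

Let $c=(c_i)_{i\in A}$ list those of the functions $g_i,h_j,G_t,H_t$ that vanish at $x^*$. The index set $A$ has three parts:

- the set $I$ of indices of the active inequalities;
- the *biactive pairs*, which are the indices of $G_t$ and $H_t$ when $G_t(x^*)=H_t(x^*)=0$;
- the set $E$ of remaining indices, which belong to the $h_j$ and to those $G_t$ or $H_t$ whose partner is nonzero at $x^*$.

The matrix $\nabla c(x)$ has columns $\nabla c_i(x)$. For $J\subseteq A$, we write $\nabla c_J(x)$ for the indexed family $(\nabla c_i(x))_{i\in J}$.

A *branch* is a set $D\subseteq A$ obtained by deleting one index from each biactive pair. Inactive inequalities remain satisfied near $x^*$, and $D$ contains a factor of every product $G_tH_t$. Hence, for $x$ near $x^*$,
$$c_i(x)\le0\ \ (i\in I),\quad c_i(x)=0\ \ (i\in D\setminus I)\quad\Longrightarrow\quad x\in\mathcal X.\tag{2}$$

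## 3 Stationarities

For a branch $D$, define the closed cone
$$M_D:=\{\lambda\in\mathbb R^A:\ \operatorname{supp}\lambda\subseteq D,\ \ \lambda_i\ge0\ \text{ for } i\in I\}.$$
Let $M$ be the union of these cones. Thus $\lambda\in M$ iff $\lambda$ is nonnegative on $I$ and has a zero entry in each biactive pair.

The linearized cone $\mathcal L_{MPSC}(x^*)$ consists of those $d$ for which $\nabla c_i(x^*)^\top d$ is nonpositive on $I$, zero on $E$, and zero for at least one index of each biactive pair.

**Definition 3.1**

(a) The point $x^*$ is *M-stationary* iff $-\nabla f(x^*)\in\nabla c(x^*)M$.

(b) The point $x^*$ is *Bouligand (B-) stationary* iff $\nabla f(x^*)^\top d\ge0$ for all $d\in\mathcal L_{MPSC}(x^*)$.

(c) *MPSC MCQ* holds at $x^*$ iff
$$\mathcal T_{\mathcal X}(x^*)^o\subseteq\nabla c(x^*)M.\tag{3}$$

Li and Guo write the right-hand side of (3) as $\nabla F(x^*)\mathcal N_\Lambda(F(x^*))$, where
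$$F:=(g,h,G_1,H_1,\dots,G_l,H_l),\qquad \Lambda:=(-\infty,0]^m\times\{0\}^p\times\{(a,b):ab=0\}^l.$$
To see that (3) gives their inclusion, take a branch $D$ and replace the coordinates of $F(x^*)$ indexed by $A\setminus D$ with $1/k$. Near the resulting point, $\Lambda$ is a product of half-lines, singletons and lines, and its regular normal cone there is $M_D$ padded with zeros. Letting $k\to\infty$ shows that this cone lies in $\mathcal N_\Lambda(F(x^*))$.

## 4 Constraint Qualifications

We call $\lambda$ an *abnormal multiplier* if $0\ne\lambda\in M$ and $\nabla c(x^*)\lambda=0$. In this notation, the six conditions of Li & Guo (2019, Definition 4.2) read as follows.

**Definition 4.1**

(a) *MPSC CRCQ* holds at $x^*$ iff $\nabla c_J(x)$ has constant rank near $x^*$ for every $J\subseteq A$.

(b) *MPSC RCRCQ* holds at $x^*$ iff the same is true for every $J$ with $E\subseteq J\subseteq A$.

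(c) *MPSC CPLD* holds at $x^*$ iff $\nabla c_J(x)$ is linearly dependent for all $x$ near $x^*$ whenever $J\subseteq A$ contains the support of an abnormal multiplier.

(d) Let $B\subseteq E$ be such that $\nabla c_B(x^*)$ is a basis of the span of $\nabla c_E(x^*)$. *MPSC RCPLD* holds at $x^*$ iff, for all $x$ near $x^*$:

- (d1) $\nabla c_E(x)$ has rank $|B|$;
- (d2) $\nabla c_J(x)$ is linearly dependent whenever $J\subseteq A$ satisfies $J\cap E=B$ and contains the support of an abnormal multiplier.

(e) *MPSC pseudo-normality* holds at $x^*$ iff there is no abnormal multiplier $\lambda$ with a sequence $x^k\to x^*$ such that $\lambda^\top c(x^k)>0$ for all $k$.

(f) *MPSC quasi-normality* holds at $x^*$ iff there is no abnormal multiplier $\lambda$ with a sequence $x^k\to x^*$ such that $\lambda_ic_i(x^k)>0$ for all $i\in\operatorname{supp}\lambda$ and all $k$.

### 4.1 Quasi-normality and RCPLD

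We begin by approximating a polar vector with gradients of a penalty function.

**Lemma 4.1** *Let $P:\mathbb R^n\to[0,\infty)$ be differentiable with $P(x^*)=0$, and suppose that all zeros of $P$ near $x^*$ lie in $\mathcal X$. Then for every $v\in\mathcal T_{\mathcal X}(x^*)^o$ there are $x^k\to x^*$ and $\sigma_k>0$ such that $\sigma_k\nabla P(x^k)\to v$.*

*Proof* Translate so that $x^*=0$, and fix $\varepsilon>0$. For some $\tau\in(0,\varepsilon)$, the function $P$ has no zero on the compact set
$$C:=\{x:\ \|x\|=\tau,\ \ v^\top x\ge\varepsilon\tau\}.$$
Otherwise there would be nonzero feasible points $z^k\to0$ with $v^\top z^k\ge\varepsilon\|z^k\|$, and a cluster point of $z^k/\|z^k\|$ would be a tangent vector $d$ with $v^\top d>0$.

Choose $\sigma>0$ with $\sigma P>\tau\|v\|$ on $C$, and set
$$\Phi(x):=\sigma P(x)+\frac{\varepsilon}{\tau}\|x\|^2-v^\top x.$$
On the sphere $\|x\|=\tau$, the first term exceeds $v^\top x$ at points of $C$, and the second does so at all other points. Thus $\Phi>0=\Phi(0)$ on this sphere, so $\Phi$ attains its minimum over the ball $\|x\|\le\tau$ at an interior point $x$. There $\|x\|<\varepsilon$, and $\nabla\Phi(x)=0$ gives
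$$\|\sigma\nabla P(x)-v\|=2\varepsilon\|x\|/\tau<2\varepsilon.$$
Taking $\varepsilon=1/k$ proves the lemma. □

We can now prove the main theorem.

**Theorem 4.1** *Suppose that MPSC quasi-normality or MPSC RCPLD holds at $x^*\in\mathcal X$. Then*
$$\mathcal T_{\mathcal X}(x^*)^o\subseteq\nabla c(x^*)M_D\quad\text{for every branch } D.$$
*In particular, MPSC MCQ holds at $x^*$.*

*Proof* If MPSC RCPLD holds, let $B$ be as in Definition 4.1(d). Otherwise let $B:=\emptyset$. Fix a branch $D$ and $v\in\mathcal T_{\mathcal X}(x^*)^o$. Define the residual $r=(r_i)_{i\in A}$ by
$$r_i:=\max\{c_i,0\}\ \ (i\in I),\qquad r_i:=c_i\ \ (i\in D\setminus I),\qquad r_i:=0\ \ (i\notin D).$$
The function $P:=\frac12\|r\|^2$ has gradient $\nabla P(x)=\nabla c(x)r(x)$. By (2) and Lemma 4.1, there are $x^k\to x^*$ and $\sigma_k>0$ with $\sigma_k\nabla P(x^k)\to v$. By continuity, we may assume that $\nabla c_B(x^k)$ is linearly independent for every $k$.

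The system
$$\nabla c(x^k)\lambda=\sigma_k\nabla P(x^k),\qquad \lambda_ir_i(x^k)>0\ \text{ for all } i\in(\operatorname{supp}\lambda)\setminus B\tag{4}$$
has the solution $\lambda=\sigma_kr(x^k)$. All its solutions lie in $M_D$, since $B\subseteq D\setminus I$. Let $\lambda^k$ be a solution with the fewest nonzero entries outside $B$. We claim that
$$\text{the gradients }\nabla c_i(x^k),\ i\in B\cup\operatorname{supp}\lambda^k,\text{ are linearly independent.}\tag{5}$$
Suppose that $\nabla c(x^k)\gamma=0$ for some $\gamma\ne0$ supported in this index set. Then $\gamma$ has a nonzero entry outside $B$. Let $s$ be a ratio $\lambda_i^k/\gamma_i$ of least absolute value among such entries. Passing from $\lambda^k$ to $\lambda^k-s\gamma$ reverses no sign outside $B$ and strictly shrinks the support there. This contradicts the choice of $\lambda^k$ and proves (5).

If $\{\lambda^k\}$ has a cluster point $\lambda$, then $\lambda\in M_D$ and $\nabla c(x^*)\lambda=v$, as required.

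Otherwise $\|\lambda^k\|\to\infty$, and along a subsequence $\lambda^k/\|\lambda^k\|\to\bar\lambda\in M_D$. Dividing the equation in (4) by $\|\lambda^k\|$ and passing to the limit shows that $\bar\lambda$ is an abnormal multiplier. For large $k$ in the subsequence,
$$\bar\lambda_i\lambda_i^k>0\quad\text{for all } i\in\operatorname{supp}\bar\lambda.\tag{6}$$

If MPSC RCPLD holds, put $J:=B\cup\operatorname{supp}\bar\lambda$. By (5) and (6), $\nabla c_J(x^k)$ is linearly independent. Then (d1) forces $J\cap E=B$, so (d2) is violated.

In the remaining case, MPSC quasi-normality holds and $B=\emptyset$. By (4) and (6), $\bar\lambda_ir_i(x^k)>0$ for all $i\in\operatorname{supp}\bar\lambda$. Since $r_i=c_i$ wherever $r_i\ne0$, this violates MPSC quasi-normality. □

### 4.2 The remaining conditions and local minimizers

The other four conditions reduce to the two just treated, as Li and Guo observed. We include the verifications for completeness.

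**Proposition 4.1** *At any $x^*\in\mathcal X$, the MPSC conditions of Definition 4.1 satisfy*
$$\text{CRCQ}\Rightarrow\text{RCRCQ}\Rightarrow\text{RCPLD},\qquad \text{CPLD}\Rightarrow\text{RCPLD},$$
$$\text{pseudo-normality}\Rightarrow\text{quasi-normality}.$$

*Proof* The first implication is immediate, and the last follows by summing the inequalities in (f). For the other two, take $B$ as in (d) and work in a neighborhood of $x^*$ on which $\nabla c_B(x)$ is linearly independent.

Under RCRCQ, the choice $J=E$ gives (d1), so $\nabla c_B(x)$ and $\nabla c_E(x)$ have the same span. If $J\cap E=B$, then $\nabla c_J(x)$ has the rank of $\nabla c_{J\cup E}(x)$, which is constant. Linear dependence at $x^*$ therefore persists nearby, and (d2) follows.

Under CPLD, (d2) is immediate. For $e\in E\setminus B$, the set $B\cup\{e\}$ supports an abnormal multiplier, because entries indexed by $E$ are unrestricted in $M$. Hence $\nabla c_e(x)$ stays in the span of $\nabla c_B(x)$ near $x^*$, which gives (d1). □

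**Corollary 4.1** *Suppose that one of the six conditions of Definition 4.1 holds at $x^*\in\mathcal X$. Then MPSC MCQ holds at $x^*$. If $x^*$ is also a local minimizer of problem (1), then it is M-stationary and B-stationary.*

*Proof* By Proposition 4.1, Theorem 4.1 applies and gives MPSC MCQ.

Let $x^*$ be a local minimizer. For a tangent vector $d=\lim t_k(x^k-x^*)$ we have
$$\nabla f(x^*)^\top d=\lim_{k\to\infty} t_k\big(f(x^k)-f(x^*)\big)\ge0.$$
Thus $-\nabla f(x^*)\in\mathcal T_{\mathcal X}(x^*)^o$, and $x^*$ is M-stationary by (3).

Now let $d\in\mathcal L_{MPSC}(x^*)$. Choose a branch $D$ such that $\nabla c_i(x^*)^\top d=0$ for all $i\in D\setminus I$. Theorem 4.1 gives $\lambda\in M_D$ with $-\nabla f(x^*)=\nabla c(x^*)\lambda$. Consequently
$$\nabla f(x^*)^\top d=-\sum_{i\in I}\lambda_i\nabla c_i(x^*)^\top d\ge0,$$
so $x^*$ is B-stationary. □

## References

Andreani, R., Haeser, G., Schuverdt, M. L., & Secchin, L. D. (2024). A relaxed quasinormality condition and the boundedness of dual augmented Lagrangian sequences. Preprint, *Optimization Online*.

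Andreani, R., Haeser, G., Schuverdt, M. L., & Silva, P. J. S. (2012). A relaxed constant positive linear dependence constraint qualification and applications. *Mathematical Programming*, *135*, 255–273.

Andreani, R., Martínez, J. M., Ramos, A., & Silva, P. J. S. (2016). A cone-continuity constraint qualification and algorithmic consequences. *SIAM Journal on Optimization*, *26*, 96–110.

Benko, M., Červinka, M., & Hoheisel, T. (2019). Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs. arXiv:1906.08337.

Bertsekas, D. P., & Ozdaglar, A. E. (2002). Pseudonormality and a Lagrange multiplier theory for constrained optimization. *Journal of Optimization Theory and Applications*, *114*, 287–343.

Haeser, G., & Santos, D. O. dos (2024). A simple proof of existence of Lagrange multipliers. arXiv:2402.05335.

Hestenes, M. R. (1975). *Optimization Theory: The Finite Dimensional Case*. Wiley.

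Li, G., & Guo, L. (2019). Mordukhovich stationarity for mathematical programs with switching constraints under weak constraint qualifications. Manuscript.

Liang, Y.-C., & Ye, J. J. (2020). Optimality conditions and exact penalty for mathematical programs with switching constraints. arXiv:2007.06148.

McShane, E. J. (1973). The Lagrange multiplier rule. *American Mathematical Monthly*, *80*, 922–925.

Mehlitz, P. (2019). Stationarity conditions and constraint qualifications for mathematical programs with switching constraints. *Mathematical Programming*, https://doi.org/10.1007/s10107-019-01380-5.

Mehlitz, P. (2020). Asymptotic stationarity and regularity for nonsmooth optimization problems. arXiv:2006.09734.

Rockafellar, R. T., & Wets, R. J.-B. (1998). *Variational Analysis*. Springer.

Xiao, Z., & Ye, J. J. (2022). Optimality conditions and constraint qualifications for cardinality constrained optimization problems. arXiv:2209.08428.

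Xu, M., & Ye, J. J. (2022). Relaxed constant positive linear dependence constraint qualification for disjunctive systems. arXiv:2204.09869.
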